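# SMOOTH REPRESENTATIONS OF LOWER-$C^2$ FUNCTIONS WITHOUT FALSE STATIONARY POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rockafellar proved that a locally Lipschitzian function $f$ on $\mathbb R^n$ has a strictly hypomonotone subdifferential exactly when it is locally the maximum of a compact family of $C^\infty$ functions. His family depends only continuously on its index. We show that, for every real $r\ge2$ and every integer $m>n(r-1)$, such an $f$ is the optimal value of an unconstrained maximization problem over $\mathbb R^m$ whose objective is jointly of class $C^r$ and in which every stationary point is a global maximizer. The stationary points parametrize the graph of $\partial f$ homeomorphically. For the class of functions as a whole, the bound on $m$ cannot be lowered, and for $r\ge3$ the absence of false stationary points cannot be strengthened to concavity.

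## 1. INTRODUCTION

A function $f:\mathbb R^n\to\mathbb R$ is called *lower-$C^k$* if near each point it has the form

$$f(x)=\max_{s\in S}F(x,s),\tag{1.1}$$

where $S$ is a compact topological space, and $F$ and its derivatives in $x$ up to order $k$ are continuous in $(x,s)$. For a locally Lipschitzian $f$, let $\partial f$ be the subgradient multifunction of Clarke (1975). It is *strictly hypomonotone* if each point has a neighborhood on which, for some $\rho\ge0$,

$$(x''-x')\cdot(y''-y')\ge-\rho|x''-x'|^2\quad\text{when } y'\in\partial f(x'),\ y''\in\partial f(x'').$$

Theorem 6 of Rockafellar (1981) states that four properties of a locally Lipschitzian $f$ are equivalent: $f$ is lower-$C^2$; $\partial f$ is strictly hypomonotone; $f$ is locally a convex function minus a convex quadratic; and (1.1) holds locally with $F$ quadratic in $x$. In particular, lower-$C^2$ functions are lower-$C^\infty$.

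This settles the smoothness of $F$ in $x$. It leaves open the nature of the maximization in $s$, which is the problem to be solved when a subgradient is wanted. One would like that problem to be smooth, and to be solved by any of its stationary points. We call a $C^1$ function $F:\mathbb R^n\times\mathbb R^m\to\mathbb R$ an *exact representation* of $f$ with $m$ parameters if it has the following properties.

- **(E1)** $f(x)=\sup_sF(x,s)$ for all $x$, and $\nabla_sF(x,s)=0$ if and only if $F(x,s)=f(x)$.
- **(E2)** The mapping $(x,s)\mapsto(x,\nabla_xF(x,s))$ is a homeomorphism of $\{(x,s)\mid\nabla_sF(x,s)=0\}$ onto the graph of $\partial f$.
- **(E3)** $F(x,s)\to-\infty$ as $|s|\to\infty$, uniformly for $x$ in bounded sets.

The supremum is then attained, and

$$\partial f(x)=\{\nabla_xF(x,s)\mid\nabla_sF(x,s)=0\}.\tag{1.2}$$

No convex hull and no comparison of values occurs in (1.2), and each subgradient comes from just one $s$.

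Our main result, Theorem 3, adds to Rockafellar's list the existence of an exact representation of class $C^r$ with $m$ parameters, for any real $r\ge2$ and integer $m>n(r-1)$. The construction occupies §§2–3. For convex functions it also gives (E1) and (E2) when the function is merely proper and lower semicontinuous. In §4 we show that one particular convex function needs more than $n(r-1)$ parameters even without exactness, so exactness costs nothing in the worst case. These are existence results, and we make no claim about the speed of any algorithm.

The nearest classical fact comes from conjugacy. If $\varphi$ is smooth, $g=f+\varphi$, and $g-\frac12|\cdot|^2$ is convex, then $x\cdot s-g^*(s)-\varphi(x)$ is an exact representation with $n$ parameters (cf. Rockafellar and Wets 1998, 11.3 and 12.60). In general it is only of class $C^{1,1}$. It will be our starting point.

Rockafellar's theorem has been extended to other classes and spaces by Clarke, Stern and Wolenski (1995), Poliquin and Rockafellar (1996), Daniilidis and Malick (2005), and Duda and Zajíček (2009). That work does not concern smoothness in the index. Bernard (2014, Lemma 6) represents a Lipschitzian semiconcave function by a family of $C^2$ functions in which every supergradient is the gradient of an active member, again with no smoothness in the index. Jointly smooth families were studied by Yomdin (1986), who showed that some convex functions are not maxima of families that are too smooth for their number of parameters. Ancona (1995) examined which functions on an interval are minima of $C^2$ functions over one auxiliary variable, and Kiselman (1986) studied the regularity of shadows of smooth convex bodies. We know of no earlier result that gives exact representations of all lower-$C^2$ functions, even of class $C^2$.

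Throughout, $m$ and $n$ are positive integers. For noninteger $r>0$, class $C^r$ means that the derivatives of order $\lfloor r\rfloor$ exist and are locally Hölder continuous with exponent $r-\lfloor r\rfloor$.

A simple case shows why smoothness and exactness tend to conflict.

### Counterexample

Let $f(x)=(\max\{x,0\})^2=\max_{z\ge0}(2xz-z^2)$ on $\mathbb R$. The substitution $z=s^2$ gives the polynomial representation $F(x,s)=2xs^2-s^4$. But $s=0$ is now stationary for every $x$, and for $x>0$ it reports the false subgradient $0$. A degenerate change of parameter gains smoothness and creates stationary points. Our remedy will be a change of parameter that depends on $x$ and degenerates only at the true maximizers.

## 2. FOLDING A THIN TUBE

Let $m>n$ and $c=m-n$. Write points of $\mathbb R^m$ as $w=(z,v)\in\mathbb R^n\times\mathbb R^c$, and let $T(a)=\{w\mid |v|\le a\}$. We need to fold a thin tube into $T(1)$ while stretching it in every direction almost as much as volume permits. The folding is of the "snake" type used for rectangles (cf. Guth 2007). Its repetition at all scales in §3 is in the spirit of Whitney's (1935) critical arc and the snowflake embeddings of David and Toro (1999).

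**LEMMA 1.** *Let $1\le\beta<m/n$. There are positive numbers $\varepsilon\le1/4$, $\delta<\varepsilon^\beta$ and $\Lambda<1/\delta$, and a $C^\infty$ vector field $V(\tau,w)$, $0\le\tau\le1$, with the following properties. The field vanishes outside $T(1)$, it is bounded together with each of its derivatives, and its time-one flow $\Theta$ satisfies*

$$\|D\Theta(w)\|\le\delta/\varepsilon,\qquad\|D\Theta(w)^{-1}\|\le\Lambda\qquad\text{whenever }\Theta(w)\in T(\delta).\tag{2.1}$$

*Proof.* Let $N\ge4$ be an integer. Constants $C$ in this proof do not depend on $N$.

We begin in the plane. Fix an arc in $[0,2]\times[0,1]$ from $(0,0)$ to $(2,0)$, with nondecreasing first coordinate, which joins the downward vertical rays from those points into a $C^\infty$ embedded curve. Connect the segments $\{2j\}\times[2-N,N-2]$, $j\in\mathbb Z$, alternately at the top and bottom by translates of this arc and of its mirror image. Parametrize the resulting curve $\gamma$ from left to right with constant speed, so that
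$$\gamma(u+4N)=\gamma(u)+(4,0).$$
The speed lies between $1/C$ and $C$. Let $\nu$ be the positively oriented unit normal. The curve consists of parallel segments two units apart and turns of a fixed shape. Hence there is an $a\in(0,1)$, independent of $N$, such that
$$E(u,v)=\gamma(u)+av\,\nu(u)$$
embeds $\mathbb R\times[-1,1]$ in $\mathbb R\times(-N,N)$, with $\|DE\|\le C$ and $\|(DE)^{-1}\|\le C$.

The curves $\gamma_\tau(u)=(1-\tau)(u/N,0)+\tau\gamma(u)$ are all embedded, since for $\tau<1$ the first coordinate has positive derivative. Let $\nu_\tau$ be their normals. By periodicity and compactness, there is an $a'\in(0,a]$ such that $\gamma_\tau(u)+a'v\,\nu_\tau(u)$ embeds the strip for every $\tau\in[0,1]$. Vary the width from $1$ to $a'$ before this deformation, and from $a'$ to $a$ after it. We obtain a smooth isotopy of embeddings $E_\tau:\mathbb R\times[-1,1]\to\mathbb R\times(-N,N)$ with

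$$E_0(u,v)=(u/N,v),\qquad E_1=E,\qquad E_\tau(u+4N,v)=E_\tau(u,v)+(4,0).$$

Now let $b_j=N^{j-1-n}$. For $1\le i\le c$ and $1\le j\le n$, let $E_\tau^{ij}$ act on the pair of coordinates $(z_j,v_i)$ by $b_jE_\tau(\,\cdot\,/b_j)$ and leave the others alone. It embeds $\{|v_i|\le b_j\}$ in $\{|v_i|<b_{j+1}\}$. Because $1/b_j$ is an integer, it converts translation of $z_j$ by $4N$ into translation of $z_j$ by $4$.

Let $\Phi_\tau$ be the dilation $w\mapsto N^cw$, followed by the $c$ mappings $E_\tau^{i1}$, then by the $c$ mappings $E_\tau^{i2}$, and so on through $j=n$. Then $\Phi_\tau$ embeds $T(N^{-m})$ in $\mathbb R^n\times(-1,1)^c$ and commutes with translations of $z$ by $4\mathbb Z^n$. Moreover,

$$\Phi_0(z,v)=(z,N^cv),\qquad\|D\Phi_1\|\le CN^c,\qquad\|(D\Phi_1)^{-1}\|\le CN^{-c}.$$

Scaling $v$ joins $\Phi_0$ to the inclusion. Modulo $4\mathbb Z^n$, we therefore have an isotopy of a compact submanifold of $(\mathbb R^n/4\mathbb Z^n)\times(-1,1)^c$ that starts at the inclusion. By the isotopy extension theorem (Hirsch 1976, Chapter 8, Theorem 1.3), such an isotopy is induced by a compactly supported time-dependent vector field.

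Lift that field to $\mathbb R^m$, reverse its flow, and conjugate by the dilation with ratio $1/\sqrt c$. The resulting field $V$ is periodic in $z$ and vanishes outside $T(1)$. Its time-one flow satisfies (2.1) with

$$\delta=N^{-m}/\sqrt c,\qquad\varepsilon=N^{-n}/(C\sqrt c),\qquad\Lambda=CN^c.$$

Since $m>n\beta$, the required inequalities hold for large $N$. □

## 3. EXACT REPRESENTATIONS OF CONVEX FUNCTIONS

We treat convex functions first. Infinite values cause no difficulty here, so we allow them, with $\partial f$ understood as in convex analysis.

**THEOREM 1.** *Let $r\ge2$ and $m>n(r-1)$. For every proper, lower semicontinuous, convex function $f:\mathbb R^n\to(-\infty,\infty]$ there is an $F\in C^r(\mathbb R^n\times\mathbb R^m)$ satisfying* (E1) *and* (E2). *If $f$ is finite, $F$ satisfies* (E3) *as well.*

*Proof.* It is enough to represent $g=f+\frac12|\cdot|^2$ and subtract $\frac12|x|^2$ afterwards. The conjugate $h=g^*$ is finite and differentiable, and $P=\nabla h$ is Lipschitzian with constant $1$. We have $x\cdot z-h(z)\le g(x)$, and

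$$x\cdot z-h(z)=g(x)\iff x=P(z)\iff z\in\partial g(x).\tag{3.1}$$

Take the data of Lemma 1 for $\beta=r-1$, noting that $\delta<\varepsilon$, and let $M=\sup|V|$. Constants may now depend on these data, but not on the level $i$ or on the point considered. In the space of points $(x,w)=(x,z,v)$, define the decreasing closed sets

$$K_i=\{|x-P(z)|\le3\varepsilon^i,\ |v|\le\delta^i\},\qquad K_\infty=\bigcap_iK_i=\{x=P(z),\ v=0\}.$$

We shall construct a function $G$ and a homeomorphism $\Psi$, and take $F=G\circ\Psi$.

*Step 1. Cutoffs.* Mollify the characteristic function of $\{|x-P(z)|\le\frac52\varepsilon^i\}$ with radius $\varepsilon^i/4$. This gives a $C^\infty$ function $\chi_i(x,z)\in[0,1]$ that equals $1$ where $|x-P(z)|\le2\varepsilon^i$, vanishes where $|x-P(z)|\ge3\varepsilon^i$, and satisfies $\|D^l\chi_i\|\le C_l\varepsilon^{-il}$.

Fix a $C^\infty$ function $\omega:\mathbb R^c\to[0,1]$ equal to $1$ for $|v|\le1/2$ and to $0$ for $|v|\ge1$. Then
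$$\theta_i=\chi_i(x,z)\,\omega(v/\delta^i)$$
vanishes outside $K_i$ and equals $1$ near $K_{i+1}$.

Let $h_i$ be the mollification of $h$ by a fixed even nonnegative kernel scaled to radius $\delta^i$. Convexity and the Lipschitz bound on $P$ give

$$0\le h_i-h\le\delta^{2i},\qquad|\nabla h_i-P|\le\delta^i,\qquad\|D^lh_i\|\le C_l\delta^{i(2-l)}\quad(l\ge2).\tag{3.2}$$

Fix $L>\sup|\nabla\omega|$. With $C_1$ the constant in the bound for $D\chi_i$, choose $i_0$ so that

$$M\delta^i\le\varepsilon^i\quad\text{and}\quad(1+C_1)\delta^i\le\varepsilon^{i+1}\qquad\text{for all }i\ge i_0.\tag{3.3}$$

From now on $i\ge i_0$.

*Step 2. The function $G$.* Define

$$G_{i_0}=x\cdot z-h_{i_0}(z)-L|v|^2,\qquad G_{i+1}=G_i-\theta_i\,(h_{i+1}-h_i).$$

These $C^\infty$ functions converge uniformly to a function $G$, which equals $G_i$ outside $K_i$. By induction,

$$G_i=x\cdot z-h_i(z)-L|v|^2\quad\text{near }K_i.\tag{3.4}$$

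Thus near each point of $K_i\setminus K_{i+1}$,

$$G=x\cdot z-(1-\theta_i)h_i(z)-\theta_ih_{i+1}(z)-L|v|^2.\tag{3.5}$$

It follows from (3.2) that

$$0\le x\cdot z-h(z)-L|v|^2-G\le\delta^{2i}\quad\text{on }K_i,\tag{3.6}$$

and that (3.6) holds everywhere when $i=i_0$. By (3.1), $G=g(x)$ on $K_\infty$ and $G<g(x)$ elsewhere.

We claim that

$$\nabla_wG\ne0\quad\text{outside }K_\infty.\tag{3.7}$$

Consider a point of $K_i\setminus K_{i+1}$. By (3.5), $\nabla_vG$ differs from $-2Lv$ by a term that vanishes for $|v|\le\delta^i/2$ and never exceeds $\delta^i\sup|\nabla\omega|$. So $\nabla_vG\ne0$ unless $v=0$. If $v=0$, then $|x-P(z)|>3\varepsilon^{i+1}$, whereas

$$|\nabla_zG-(x-P(z))|\le\delta^i+C_1\varepsilon^{-i}\delta^{2i}\le\varepsilon^{i+1}.$$

Hence $\nabla_zG\ne0$. Outside $K_{i_0}$ we have $G=G_{i_0}$, and the same argument applies without the cutoff terms. This proves (3.7).

*Step 3. The change of parameter.* Let $\Theta_i$ be the time-one flow on $\mathbb R^n\times\mathbb R^m$ of

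$$\dot x=0,\qquad\dot w=\chi_i(x,z)\,\delta^iV(\tau,w/\delta^i).\tag{3.8}$$

This diffeomorphism preserves $x$ and moves no point by more than $M\delta^i$. It is the identity outside $K_i$, and so it maps $K_i$ onto itself. Along a trajectory ending in $K_{i+1}$,
$$|x-P(z)|\le3\varepsilon^{i+1}+M\delta^i<2\varepsilon^i.$$
Thus $\chi_i=1$ on that trajectory and on all nearby ones, and

$$\Theta_i(x,w)=\bigl(x,\delta^i\Theta(w/\delta^i)\bigr)\quad\text{near }\Theta_i^{-1}(K_{i+1}).\tag{3.9}$$

At points of $\Theta_i^{-1}(K_{i+1})$, the bounds (2.1) apply at $w/\delta^i$.

Put
$$\Psi_{i_0}=\mathrm{id},\qquad\Psi_{i+1}=\Theta_i\circ\Psi_i,\qquad\Omega_i=\Psi_i^{-1}(K_i).$$
The closed sets $\Omega_i$ decrease; let $\Omega_\infty$ be their intersection. For $j\ge i$, we have $\Psi_j=\Psi_i$ outside $\Omega_i$ and $\Psi_j(\Omega_i)=K_i$. The $\Psi_i$ converge uniformly to a mapping $\Psi$ that preserves $x$, with $|\Psi-\Psi_i|\le2M\delta^i$.

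It follows that $\Psi$ maps $\Omega_\infty$ into $K_\infty$, and maps the complement of $\Omega_\infty$ diffeomorphically onto the complement of $K_\infty$. Being at bounded distance from the identity, $\Psi$ is proper. Its range is closed and dense, so it is onto.

Define diffeomorphisms of $\mathbb R^m$ by $\psi_{i_0}=\mathrm{id}$ and $\psi_{i+1}=\delta^i\Theta(\psi_i/\delta^i)$. By (3.9) and induction,

$$\Psi_i(x,s)=(x,\psi_i(s))\quad\text{near }\Omega_i.\tag{3.10}$$

The inverse of $w\mapsto\delta^i\Theta(w/\delta^i)$ maps the convex set $T(\delta^{i+1})$ into $T(\delta^i)$ with Lipschitz constant $\Lambda$. So $\psi_i^{-1}$ has Lipschitz constant $\Lambda^{i-i_0}$ on $T(\delta^i)$. If two points $(x,s)$ and $(x,s')$ of $\Omega_\infty$ have the same image under $\Psi$, then
$$|s-s'|\le4M\delta^i\Lambda^{i-i_0}\to0.$$
Thus $\Psi$ is a proper continuous bijection, hence a homeomorphism.

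We also need the estimate

$$\|D^l\psi_i(s)\|\le C_l\,\delta^i\varepsilon^{-il}\qquad\text{for }(x,s)\in\Omega_i,\ l\ge1.\tag{3.11}$$

Let $a_{i,l}$ be the supremum of $\delta^{-i}\varepsilon^{il}\|D^l\psi_i\|$ over $\Omega_i$. At a point of $\Omega_{i+1}$, the chain rule expresses $D^l\psi_{i+1}$ as $D\Theta\cdot D^l\psi_i$ plus finitely many terms

$$\delta^iD^q\Theta\bigl(\delta^{-i}D^{l_1}\psi_i,\dots,\delta^{-i}D^{l_q}\psi_i\bigr),\qquad q\ge2,\quad l_1+\dots+l_q=l.$$

Each derivative of $\Theta$ is bounded, and $\|D\Theta\|\le\delta/\varepsilon$ at the point in question. Hence

$$a_{i+1,l}\le\varepsilon^{l-1}a_{i,l}+p_l(a_{i,1},\dots,a_{i,l-1}),$$

where $p_l$ is a polynomial independent of $i$ and $p_1=0$. Induction on $l$ shows that each sequence $(a_{i,l})_i$ is bounded, which is (3.11).

*Step 4. Smoothness.* The $C^\infty$ functions $F_i=G_i\circ\Psi_i$ converge pointwise to $F=G\circ\Psi$, and

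$$F_{i+1}-F_i=R_i\circ\Psi_i,\qquad\text{where }R_i=G_{i+1}\circ\Theta_i-G_i.$$

The function $R_i$ vanishes outside $K_i$. We claim that for all integers $a,b\ge0$,

$$\|D_x^aD_w^bR_i\|\le C_{a,b}\,\varepsilon^i\delta^i\,\varepsilon^{-ia}\delta^{-ib}.\tag{3.12}$$

Fix $(x_0,z_0,v_0)=(x_0,w_0)\in K_i$ and use the variables $(\xi,\eta)$ given by $x=x_0+\varepsilon^i\xi$, $w=w_0+\delta^i\eta$. In these variables the field (3.8) and each of its derivatives are bounded independently of $i$ and of the base point. The same is therefore true of the derivatives of $\Theta_i$.

For $j=i$ or $j=i+1$, formula (3.4) shows that near $K_i$,

$$\begin{aligned}G_j-[x\cdot z_0-h(z_0)]={}&(x-P(z_0))\cdot(z-z_0)\\&-[h_i(z)-h(z_0)-P(z_0)\cdot(z-z_0)]\\&-L|v|^2-(j-i)\,\theta_i\,(h_{i+1}-h_i).\end{aligned}$$

Consider points of $K_i$ with $\xi=0$ and $|\eta|\le M$; these include $(x_0,w_0)$ and its image under $\Theta_i$. At such points the first term on the right, and each of its derivatives in $(\xi,\eta)$, is $O(\varepsilon^i\delta^i)$. By (3.2), the other terms and their derivatives are $O(\delta^{2i})$. The function subtracted on the left depends on $x$ alone, so it cancels in $R_i$. Hence each derivative of $R_i$ in $(\xi,\eta)$ is $O(\varepsilon^i\delta^i)$ at the base point. This is (3.12).

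Combining (3.10), (3.11) and (3.12) by the chain rule, we get

$$\sup\|D^l(F_{i+1}-F_i)\|\le C_l\,\delta^i\varepsilon^{i(1-l)}\qquad(l\ge0).$$

For noninteger $r$, interpolate between $l=\lfloor r\rfloor$ and $l=\lfloor r\rfloor+1$. In every case the $C^r$ norm of $F_{i+1}-F_i$ is at most $C(\delta\varepsilon^{1-r})^i$. These bounds are summable because $\delta<\varepsilon^{r-1}$. Therefore $F\in C^r$, and $\nabla F_i\to\nabla F$.

*Step 5. Exactness.* Outside $\Omega_\infty$ we have $F<g(x)$. There $\Psi$ is a local diffeomorphism preserving $x$, so (3.7) gives $\nabla_sF\ne0$. On $\Omega_\infty$ we have $F=g(x)$, so $s$ is a maximizer and $\nabla_sF=0$. This is the second half of (E1).

If $g(x)=\infty$, then $\sup_wG(x,w)=\infty$ by (3.6) with $i=i_0$. If $g(x)$ is finite, choose $z_j$ with $x\cdot z_j-h(z_j)\to g(x)$. Replacing $z$ by $z+x-P(z)$ increases $x\cdot z-h(z)$ by at least $\frac12|x-P(z)|^2$, so $P(z_j)\to x$. For each $i$, the points $(x,z_j,0)$ eventually lie in $K_i$, and (3.6) gives $G(x,z_j,0)\to g(x)$. Since $\Psi$ is onto and preserves $x$, this completes (E1).

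Let $(x,s)\in\Omega_\infty$ and $\Psi(x,s)=(x,z,0)$. By (3.4) and (3.10), $\nabla_xF_i(x,s)$ is the $z$-component of $\psi_i(s)$. In the limit, $\nabla_xF(x,s)=z$. As $\Psi$ maps $\Omega_\infty$ homeomorphically onto $K_\infty$, (E2) follows from (3.1).

Finally, if $g$ is finite, then $h(z)/|z|\to\infty$ as $|z|\to\infty$. Property (E3) follows from (3.6) and the boundedness of $\Psi-\mathrm{id}$. □

## 4. THE NUMBER OF PARAMETERS

To see that the condition $m>n(r-1)$ is needed, we borrow a set from the counterexample in §1 of Rockafellar (1981). Let $A\subset\mathbb R$ be measurable, with both $A$ and its complement of positive measure in every interval. Put

$$f_*(x)=\sum_{i=1}^n\kappa(x_i),\qquad\kappa(t)=\int_0^t\!\int_0^\tau1_A(\sigma)\,d\sigma\,d\tau.\tag{4.1}$$

This function is convex, and its gradient has Lipschitz constant $1$.

Two devices from the theory of critical values will be used. The first is the decomposition of Morse (1939), in a form with parameters like that of Moreira (2001). The second is the density argument of Bates (1993). We prove the versions we need.

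**LEMMA 2.** *Let $\gamma>0$, let $U$ be open in the space of points $(u,t)\in\mathbb R^a\times\mathbb R^d$, and let $E\subset U$. Then $E$ is a countable union of sets $E'$, each lying in the range of a $C^1$ mapping $\pi(u,\eta)=(u,t(u,\eta))$ from a product of open balls into $U$, such that*

(a) *$\eta$ consists of some (possibly none) of the coordinates of $t(u,\eta)$;*

(b) *if $q\in C^\gamma(U)$ vanishes on $E$ and $\pi(u,\eta)\in E'$, then $q(\pi(u,\eta'))=O(|\eta'-\eta|^\gamma)$ as $\eta'\to\eta$.*

*Proof.* Use induction on $\lceil\gamma\rceil+d$. If $\gamma\le1$ or $d=0$, inclusions of products of balls will do.

Otherwise, let $E_0$ be the set of points of $E$ at which $\nabla_tq=0$ for every $q\in C^\gamma(U)$ vanishing on $E$. Apply the induction hypothesis to $E_0$ with exponent $\gamma-1$. For any such $q$ it gives $\nabla_tq(\pi(u,\eta'))=O(|\eta'-\eta|^{\gamma-1})$. Integration along the segment from $\eta$ to $\eta'$ yields (b).

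Near a point of $E\setminus E_0$, the implicit function theorem places $E$ in a $C^\gamma$ graph on which one coordinate of $t$ is a function of $u$ and the other $d-1$ coordinates. Apply the induction hypothesis in the domain of this graph, and compose with the graph mapping. Countably many such neighborhoods cover $E\setminus E_0$. □

**LEMMA 3.** *Let $\beta\ge1$, $m\le n\beta$, and let $S\subset\mathbb R^m$ be bounded. Suppose $\zeta:S\to\mathbb R^n$ satisfies $|\zeta(s')-\zeta(s)|\le N|s'-s|^\beta$ on $S$. If $\beta=1$, suppose also that the left side is $o(|s'-s|)$ as $s'\to s$, for each $s\in S$. Then $\zeta(S)$ has measure zero.*

*Proof.* A subset of $S$ with diameter at most $\rho\le1$ has an image of outer measure at most $C\rho^m$. So null subsets of $S$ have null images.

Let $S_0$ be the set of $s\in S$ at which $|\zeta(s')-\zeta(s)|=o(|s'-s|^\beta)$. Given $\lambda>0$, let $S_j$ consist of the $s\in S_0$ such that $|\zeta(s')-\zeta(s)|\le\lambda|s'-s|^\beta$ for all $s'\in S$ within $1/j$ of $s$. Covering $S_j$ by $O(j^m)$ sets of diameter at most $1/j$ bounds the outer measure of $\zeta(S_j)$ by $C\lambda^n$, with $C$ independent of $j$ and $\lambda$. The sets $S_j$ increase to $S_0$, and $\lambda$ is arbitrary. Hence $\zeta(S_0)$ is null, which settles the case $\beta=1$.

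Let $\beta>1$, let $s\in S$ be a density point of the closure of $S$, and fix an integer $l\ge1$. If $s'\in S$ is close enough to $s$, the points dividing $[s,s']$ into $l$ equal parts are within $|s'-s|/l$ of points of $S$. We can then pass from $s$ to $s'$ in $l$ steps within $S$, each of length at most $3|s'-s|/l$. Therefore
$$|\zeta(s')-\zeta(s)|\le3^\beta N\,l^{1-\beta}|s'-s|^\beta.$$
Since $l$ is arbitrary, $s\in S_0$. Thus $S\setminus S_0$ is null. □

**THEOREM 2.** *Let $r\ge2$ and $m\le n(r-1)$. Suppose $F$ is of class $C^r$ on an open set $U\subset\mathbb R^n\times\mathbb R^m$, and $F(x,s)\le f_*(x)$ on $U$. Then the set of $x$ such that $F(x,s)=f_*(x)$ for some $s$ is of the first category in $\mathbb R^n$.*

*Proof.* Put $\beta=r-1$ and $Z=\{(x,s)\in U\mid F(x,s)=f_*(x)\}$. The function $f_*-\frac12|\cdot|^2$ is concave and differentiable. So at each point of $Z$ we have $\nabla_xF=\nabla f_*(x)$ and $\nabla_sF=0$, and the Hessian of $F-\frac12|x|^2$ is negative semidefinite. The last fact implies, for the blocks of the Hessian of $F$, that

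$$\ker F_{ss}\subset\ker F_{xs}.\tag{4.2}$$

Let $B=F_{xx}-F_{xs}F_{ss}^+F_{sx}$, where $F_{ss}^+$ is the pseudoinverse. For a diagonal matrix $J$, the determinant of $B-J$ is affine in each diagonal entry, and the product of all the entries has coefficient $(-1)^n$. It therefore cannot vanish for all $2^n$ diagonal matrices with entries in $\{0,1\}$. Hence $Z$ is the union of the corresponding sets
$$Z_J=\{p\in Z\mid\det(B(p)-J)\ne0\}.$$
Each $Z_J$ is $\sigma$-compact, because $B$ is continuous on the locally closed sets where $F_{ss}$ has a given rank.

Fix $J$. Let $X_J$ be the set of $x$ such that $\kappa''(x_i)$ exists and equals $J_{ii}$ for every $i$. By the choice of $A$, it has positive measure in every nonempty open set. Let $E=\{(x,s)\in Z_J\mid x\in X_J\}$. We shall prove that the projection of $E$ on $\mathbb R^n$ is null. Every compact subset of $Z_J$ will then have a nowhere dense projection, and the theorem will follow.

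Consider the $C^\beta$ mapping $H=(\nabla_xF-Jx,\ \nabla_sF)$. For $p=(x,s)$ and $p'=(x',s')$ in $E$, write $\Delta$ for increments from $p$ to $p'$. All estimates below are for fixed $p$, as $p'\to p$. Since $\nabla f_*$ has derivative $J$ at $x$,

$$|\Delta H|=o(|\Delta x|).\tag{4.3}$$

Suppose $DH(p)(\xi,\sigma)=0$. Then $F_{sx}\xi+F_{ss}\sigma=0$, so $\sigma+F_{ss}^+F_{sx}\xi\in\ker F_{ss}$. By (4.2),
$$0=(F_{xx}-J)\xi+F_{xs}\sigma=(B-J)\xi.$$
Thus

$$DH(p)(\xi,\sigma)=0\ \Longrightarrow\ \xi=0.\tag{4.4}$$

If $\beta=1$, (4.4) and differentiability give $|\Delta x|\le C|\Delta H|+o(|\Delta p|)$. With (4.3), this yields $|\Delta x|=o(|\Delta s|)$.

If $\beta>1$, divide $E$ into countably many pieces as follows. On each piece, $DH$ has a fixed rank $a$, and the piece lies in a $C^\beta$ chart $(u,t)$ in which $u$ consists of $a$ components of $H$. On such a piece $\ker Du=\ker DH$, so $\partial x/\partial t=0$ by (4.4).

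Subdivide by Lemma 2 with $\gamma=\beta-1$, taking for $q$ the entries of $\partial x/\partial t$. If $p=\pi(u,\eta)$, integration shows that the $x$-component of $\pi(u,\eta')$ differs from $x$ by $O(|\eta'-\eta|^\beta)$. Changing $u$ to $u'$ adds $O(|u'-u|)$. Along each of the new pieces, therefore,
$$|\Delta x|=O(|\Delta H|+|\Delta p|^\beta).$$
By (4.3) and $\beta>1$, this gives $|\Delta x|=O(|\Delta s|^\beta)$.

In either case, subdivide once more according to the constant in the estimate and the radius within which it holds, and then into sets of diameter less than that radius. We obtain countably many bounded pieces on each of which $|\Delta x|\le N|\Delta s|^\beta$ for all pairs of points. On each piece $x$ is a function of $s$ satisfying the hypotheses of Lemma 3. The projection of $E$ is therefore null. □

## 5. LOWER-$C^2$ FUNCTIONS AND EXACTNESS

We can now state the extension of Rockafellar's theorem.

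**THEOREM 3.** *Let $r\ge2$ be real and let $m>n(r-1)$ be an integer. For a locally Lipschitzian function $f:\mathbb R^n\to\mathbb R$, the following are equivalent:*

(a) *$f$ is lower-$C^2$;*

(b) *$\partial f$ is strictly hypomonotone;*

(c) *$f+\varphi$ is convex for some $\varphi\in C^\infty(\mathbb R^n)$;*

(d) *$f$ has an exact representation of class $C^r$ on $\mathbb R^n\times\mathbb R^m$.*

*If instead $m\le n(r-1)$, the function $f_*$ in* (4.1) *satisfies* (a), (b) *and* (c), *but not* (d).

*Proof.*

(a) ⇔ (b). This is part of Theorem 6 of Rockafellar (1981).

(a) ⇒ (c). By the same theorem and compactness, for each integer $j\ge1$ there is a $\rho_j\ge0$ such that $f+\frac12\rho_j|\cdot|^2$ is convex near every point of $\{|x|\le j\}$. Choose a $C^\infty$ convex function $\vartheta$ on $\mathbb R$ with $\vartheta'(t)>\rho_j$ whenever $t\ge\frac12(j-1)^2$, for every $j$. Let $\varphi(x)=\vartheta(\frac12|x|^2)$. Then $\nabla^2\varphi(x)-\vartheta'(\frac12|x|^2)I$ is positive semidefinite. Thus $f+\varphi$ is locally convex, and hence convex.

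(c) ⇒ (d). Apply Theorem 1 to $f+\varphi$ and subtract $\varphi(x)$ from the result. Since $\partial(f+\varphi)=\partial f+\nabla\varphi$, properties (E1)–(E3) are preserved.

(d) ⇒ (a). By (E3), the maximizers for $x$ in a bounded set all lie in one closed ball $S$. This gives (1.1) with $F$ of class $C^2$.

The last assertion follows from Theorem 2 and Baire's theorem. □

**COROLLARY 1.** *For an integer $k\ge2$, the least $m$ such that every lower-$C^2$ function on $\mathbb R^n$ has an exact $C^k$ representation with $m$ parameters is $n(k-1)+1$. The function $f_*$ has exact representations of every finite class, but none of class $C^\infty$.*

*Proof.* Apply both parts of Theorem 3 with $r=k$, for each $k$. □

**COROLLARY 2.** *Let $f$ be lower-$C^2$ on $\mathbb R^n$, let $r\ge2$, and let $m>n(r-1)$. There is an $F\in C^r(\mathbb R^{n+m})$ such that $(x,s)\mapsto x$ maps the critical set of $F$ homeomorphically onto $\{x\mid0\in\partial f(x)\}$. Corresponding points have equal values, and the local maximizers of $F$ correspond exactly to those of $f$.*

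*Proof.* Take $F$ as in Theorem 3(d). The assertions about critical points and values follow from (E1) and (E2). If $x$ is a local maximizer of $f$, then $0\in\partial f(x)$, and the corresponding $(x,s)$ is a local maximizer of $F$ because $F\le f$.

Conversely, let $(x,s)$ be a local maximizer of $F$. If the convex set $\partial f(x)$ were larger than $\{0\}$, then (E2) would give points $s'$ arbitrarily near $s$ with $F(x,s')=F(x,s)$ and $\nabla_xF(x,s')\ne0$. This is impossible. So $s$ is the only maximizer at $x$. By (E3), maximizers at $x'$ tend to $s$ as $x'\to x$. Hence $f(x')\le f(x)$ for $x'$ near $x$. □

Thus minimizing the negative of a lower-$C^2$ function can be recast as minimizing a function of any prescribed finite smoothness, with no stationary point or local minimizer gained or lost.

### Counterexample

The $C^{1,1}$ representation in §1 is concave in $s$, and one may ask whether Theorem 3 can keep this feature. For $r\ge3$ it cannot, however large $m$ is. The argument is of the kind used for shadows of convex bodies (cf. Kiselman 1986).

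Return to $f(x)=(\max\{x,0\})^2$ on $\mathbb R$, and suppose it has an exact $C^3$ representation $F$ that is concave in $s$. By (E3), there are $x_j\downarrow0$ and corresponding maximizers $s_j$ converging to a maximizer $s$ for $x=0$. The function $F-x^2$ has a maximum at $(0,s)$. As in (4.2), there is therefore a $\sigma$ with $F_{sx}+F_{ss}\sigma=0$ at that point. It follows that
$$\nabla_sF(x,s+x\sigma)=O(x^2).$$
Also $F(x,s+x\sigma)=bx^2+O(|x|^3)$, where $b\le0$ because $f$ vanishes for $x<0$. Concavity now gives

$$x_j^2=F(x_j,s_j)\le F(x_j,s+x_j\sigma)+\nabla_sF(x_j,s+x_j\sigma)\cdot(s_j-s-x_j\sigma)\le o(x_j^2),$$

a contradiction. Restriction to a coordinate axis gives the same conclusion for $(\max\{x_1,0\})^2$ on $\mathbb R^n$.

## REFERENCES

Ancona, A. 1995. Ombres. Convexité, régularité et sous-harmonicité. Ark. Mat. 33:1–44.

Bates, S.M. 1993. Toward a precise smoothness hypothesis in Sard's theorem. Proc. Amer. Math. Soc. 117:279–283.

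Bernard, P. 2014. Semi-concave singularities and the Hamilton–Jacobi equation. arXiv:1406.0793.

Clarke, F.H. 1975. Generalized gradients and applications. Trans. Amer. Math. Soc. 205:247–262.

Clarke, F.H., R.J. Stern and P.R. Wolenski. 1995. Proximal smoothness and the lower-$C^2$ property. J. Convex Anal. 2:117–144.

Daniilidis, A., and J. Malick. 2005. Filling the gap between lower-$C^1$ and lower-$C^2$ functions. J. Convex Anal. 12:315–329.

David, G., and T. Toro. 1999. Reifenberg flat metric spaces, snowballs, and embeddings. Math. Ann. 315:641–710.

Duda, J., and L. Zajíček. 2009. Semiconvex functions: representations as suprema of smooth functions and extensions. J. Convex Anal. 16:239–260.

Guth, L. 2007. The width-volume inequality. Geom. Funct. Anal. 17:1139–1179.

Hirsch, M.W. 1976. Differential Topology. Springer-Verlag. New York.

Kiselman, C.O. 1986. How smooth is the shadow of a smooth convex body? J. London Math. Soc. (2) 33:101–109.

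Moreira, C.G.T. de A. 2001. Hausdorff measures and the Morse–Sard theorem. Publ. Mat. 45:149–162.

Morse, A.P. 1939. The behavior of a function on its critical set. Ann. of Math. 40:62–70.

Poliquin, R.A., and R.T. Rockafellar. 1996. Prox-regular functions in variational analysis. Trans. Amer. Math. Soc. 348:1805–1838.

Rockafellar, R.T. 1981. Favorable classes of Lipschitz continuous functions in subgradient optimization. Working Paper WP-81-1. IIASA. Laxenburg.

Rockafellar, R.T., and R.J-B. Wets. 1998. Variational Analysis. Springer-Verlag. Berlin.

Whitney, H. 1935. A function not constant on a connected set of critical points. Duke Math. J. 1:514–517.

Yomdin, Y. 1986. On functions representable as a supremum of a family of smooth functions II. SIAM J. Math. Anal. 17:961–969.
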